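\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Additive Vanka relaxation for the MAC Stokes equations: closed-form smoothing factors, multigrid convergence on uniform grids, and instability on nearly uniform grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the additive Vanka smoother, with exact local solves and natural weights, for the Stokes equations discretized by the marker-and-cell scheme. Its optimal smoothing factor is shown to be $69/100$ in two dimensions and $295/378$ in three. For uniform grids on a square or a cube with no-slip walls, and for every damping parameter $0<\omega\le 2/3$, we prove the smoothing property. It follows that the W-cycle with sufficiently many smoothing steps $\nu$ has contraction number $O(\nu^{-1/2})$, independently of the meshsize. We then show that this theory cannot be extended to general grids. There are tensor-product grids, with cell widths as nearly equal as one wishes, on which the smoothing property fails for every $\omega>0$. On these grids the norm of the error operator of the cycle with $\nu$ pre-smoothing steps grows exponentially in $\nu$. Both the proof of convergence and the counterexample come from a closed form of the Vanka operator, which shows that exact local solves produce a discrete gradient that need not annihilate constants.
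\end{abstract}

\section{Introduction}

Consider the Stokes equations on $\Omega=(0,1)^d$, in two dimensions (2D) or three dimensions (3D):
\begin{equation}\label{eq:stokes}
-\Delta u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0 .
\end{equation}
The marker-and-cell (MAC) scheme has one pressure unknown in each cell and one normal velocity on each interior face. Until Section~\ref{sec:unstable} the grid is uniform, with meshsize $h=1/n$. We multiply the momentum equation by $h^2$ and the continuity equation by $-h$, and take $hp$ as the pressure unknown. The matrix of the resulting system is
\begin{equation}\label{eq:K}
K=\begin{pmatrix}A&G\\ G^T&0\end{pmatrix}.
\end{equation}
Here $G$ has the stencil $[-1\ \ 1]$ across each face. On each velocity component, $A$ is the five- or seven-point Laplacian with off-diagonal entries $-1$. Ghost values are defined by odd reflection, so the diagonal entry at a face $f$ is $\delta_f=2d+t_f$, where $t_f$ is the number of walls that $f$ touches.

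Vanka \cite{Vanka} proposed to relax such systems by solving a small saddle-point problem for each cell. The additive form of this idea solves the local problems independently and averages the results. It is attractive in parallel computing; see \cite{FHM,Pe,Saberi,Saye} for recent work. Quantitative knowledge about it comes mostly from local Fourier analysis (LFA) with numerically evaluated symbols. This was developed in \cite{Siva,MO} for multiplicative schemes and in \cite{FHM,Pe} for additive ones.

Less has been proved. The smoothing property is known for Braess--Sarazin and Uzawa-type relaxation \cite{BS,Drzisga}. Manservisi \cite{Manservisi} established convergence of certain Vanka-type iterations. The result closest to ours is due to Sch\"oberl and Zulehner \cite{SZ}. They proved the smoothing rate $\nu^{-1/2}$ for additive schemes whose local matrices satisfy compatibility conditions that turn the method into a symmetric inexact Uzawa iteration. These conditions can be met with a scaled diagonal velocity block and a rescaled local divergence. They do not cover the usual method, in which the local matrices are submatrices of $K$.

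Greif and He \cite{GH} observed that, for the Poisson equation, the additive Vanka operator can be assembled into an explicit stencil, which in one dimension is a mass matrix. They obtained closed-form smoothing factors and pointed to the Stokes equations as the next target. Their stencils were later used for the velocity block inside other Stokes smoothers \cite{He1,He2}. Here we apply their point of view to the coupled smoother itself, with exact local solves and natural weights. We obtain three results, which to our knowledge are new.
\begin{itemize}
\item The optimal smoothing factor is $69/100$ in 2D and $295/378$ in 3D (Theorem~\ref{thm:lfa}).
\item On uniform grids with no-slip walls, the smoothing property holds for $0<\omega\le2/3$, and the W-cycle with enough smoothing steps converges uniformly in $h$ (Theorems~\ref{thm:smooth} and~\ref{thm:W}).
\item On certain tensor-product grids arbitrarily close to uniform ones, the smoothing property fails for every $\omega>0$, and so does the bound for the W-cycle (Theorem~\ref{thm:unstable}).
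\end{itemize}
The third result shows that a smoothing theory valid on all quasi-uniform grids does not exist for the unmodified smoother.

Section~\ref{sec:vanka} derives the closed form of the Vanka operator, and Section~\ref{sec:lfa} uses it to find the smoothing factors. Section~\ref{sec:mg} treats the walls and proves multigrid convergence. Section~\ref{sec:unstable} constructs the unstable grids, and Section~\ref{sec:conclusion} collects conclusions and open questions.

\section{Vanka-type smoother}\label{sec:vanka}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|$ for the induced matrix norm, and $|v|_X^2=(Xv,v)$. With our scaling, $|(u,p)|^2$ is a multiple of the customary norm $h^{-2}\|u\|_{L^2}^2+\|p\|_{L^2}^2$. The symbol $\lesssim$ hides a constant that depends only on $d$.

The patch of cell $i$ consists of its pressure and the velocities on its interior faces. Let $V_i$ restrict a velocity vector to these faces, let $A_i=V_iAV_i^T$, and let $b_i$ be the restriction of the $i$th column of $G$. Given a residual $(r,r_p)$, we solve
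\begin{equation}\label{eq:local}
\begin{pmatrix}A_i&b_i\\ b_i^T&0\end{pmatrix}
\begin{pmatrix}v_i\\ q_i\end{pmatrix}
=\begin{pmatrix}V_ir\\ (r_p)_i\end{pmatrix}
\end{equation}
for all $i$. The \emph{Vanka operator} and the relaxation error operator are
\[
M(r,r_p)=\Big(w\sum_iV_i^Tv_i,\ q\Big),\qquad S=I-\omega T,\qquad T=MK .
\]
Each velocity lies in two patches, so the natural weight is $w=1/2$. We use this value except in Theorem~\ref{thm:unstable}, where any $w>0$ is allowed.

\begin{lemma}\label{lem:closed}
Let $Q=\sum_iV_i^TA_i^{-1}V_i$ and $D=\diag(b_i^TA_i^{-1}b_i)$, and let $C$ be the matrix with columns $V_i^TA_i^{-1}b_i$. Then, on any grid,
\begin{align}
M(r,r_p)&=\big(w(Qr-Cq),\ q\big),& q&=D^{-1}(C^Tr-r_p),\label{eq:M}\\
M^{-1}(u,p)&=\big(F,\ C^TF-Dp\big),& F&=Q^{-1}(u/w+Cp).\label{eq:Minv}
\end{align}
\end{lemma}
\begin{proof}
Eliminating $v_i=A_i^{-1}(V_ir-b_iq_i)$ from \eqref{eq:local} gives \eqref{eq:M}. Since $Q$ is positive definite, we can solve \eqref{eq:M} for $(r,r_p)$, which gives \eqref{eq:Minv}.
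\end{proof}

On a uniform grid these matrices are explicit. A \emph{line} is a row of $n$ cells in a coordinate direction, together with the $n-1$ faces between them. Every face belongs to exactly one line, and $\delta=\delta_f$ is constant along it. Put $\kappa=\delta+1$, and let $\partial$ be the $(n-1)\times n$ difference matrix of the line.

The matrix $A_i$ has one block for each line through cell $i$. This block equals $(\delta-1)I+bb^T$, where $b=(1,-1)^T$, or $b=\pm1$ if the cell is at an end of the line. Hence, on each line,
\begin{equation}\label{eq:line}
Q=\frac{2I-\kappa^{-1}\partial\,\Theta\,\partial^T}{\delta-1},\qquad
C=\kappa^{-1}\partial\,\Theta,\qquad
\Theta=\diag\Big(\frac\kappa\delta,1,\dots,1,\frac\kappa\delta\Big).
\end{equation}
Away from the walls we obtain the stencils
\begin{equation}\label{eq:stencil}
Q=\frac1{4d^2-1}\begin{bmatrix}1&4d&1\end{bmatrix},\qquad
C=\frac{G}{2d+1},\qquad D=\frac{2d}{2d+1}.
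\end{equation}
Setting $d=1$ in $Q/2$ recovers the mass stencil of \cite{GH}. With $\Lambda=\diag(1/\kappa_f)$, we also have
\begin{equation}\label{eq:B}
2\Lambda\le Q\le\tfrac{10}3\Lambda,\qquad C=\Lambda G+B,\qquad
Bp=\frac{\partial p^{\rm e}}{\delta\kappa}\ \text{ on each line},
\end{equation}
where $p^{\rm e}=(p_1,0,\dots,0,p_n)^T$. Thus $C$ is a scaled gradient, except that $C\one=B\one\ne0$ next to the walls. This defect is the main difficulty in Section~\ref{sec:mg}. Its analogue on nonuniform grids causes the instability in Section~\ref{sec:unstable}.

\section{Local Fourier analysis}\label{sec:lfa}

\begin{definition}
Let $T^{\rm high}=[-\frac\pi2,\frac{3\pi}2)^d\setminus[-\frac\pi2,\frac\pi2)^d$, and let $\widetilde T(\theta)$ be the symbol of $T$ on the infinite grid. The smoothing factor $\mu(\omega)$ is the supremum, over $\theta\in T^{\rm high}$, of the spectral radius of $I-\omega\widetilde T(\theta)$. We write $\mu_{\rm opt}=\min_\omega\mu(\omega)$.
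\end{definition}

Table~\ref{tab:mu} lists the values derived in this section.

\begin{table}[H]
\caption{Optimal smoothing factors of additive Vanka relaxation for the MAC scheme}\label{tab:mu}
\medskip\centering
\begin{tabular}{ccc}\hline
&$\omega_{\rm opt}$&$\mu_{\rm opt}$\\ \hline
2D&$169/200=0.845$&$69/100=0.690$\\
3D&$673/756\approx0.890$&$295/378\approx0.780$\\ \hline
\end{tabular}
\end{table}

\subsection{Symbol of the Vanka operator}

In this section $\kappa=2d+1$ and $k=\kappa(\kappa-2)$. Set
\[
g_j=2\sin(\theta_j/2),\qquad a_j=g_j^2\in[0,4],\qquad \alpha=\sum_ja_j .
\]
After the imaginary unit is absorbed into the pressure, \eqref{eq:stencil} gives $\widetilde A=\alpha I$, $\widetilde G=g$, $\widetilde C=g/\kappa$ and $\widetilde Q=\diag\big((2\kappa-a_j)/k\big)$. We replace $u$ by $y=u+gp/(2\kappa)$, a change of variables similar to Notay's transformation of the Stokes system \cite{Notay}. In the variables $(y,p)$, formula \eqref{eq:M} shows that $\widetilde T$ becomes
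\begin{equation}\label{eq:arrow}
\begin{pmatrix}\frac\alpha2\widetilde Q&\frac{2\kappa-\alpha}{4\kappa}\widetilde Qg\\[3pt]
-\frac{\kappa-\alpha}{2d}g^T&\tau\end{pmatrix},
\qquad \tau=\frac{\alpha(3\kappa-\alpha)}{4d\kappa}.
\end{equation}
We also set
\[
\chi=\frac{(2\kappa-\alpha)(\kappa-\alpha)}{8d\kappa},\qquad\text{so that}\qquad \tau+2\chi=\frac\kappa{2d}.
\]
The next two lemmas treat the two signs of $\chi$.

\begin{lemma}\label{lem:large}
If $\alpha\ge\kappa$, the eigenvalues of $\widetilde T$ lie in $[\frac12,2]$. The value $2$ is attained at $\theta=(\pi,\dots,\pi)$.
\end{lemma}
\begin{proof}
Here $\chi\le0$. Thus \eqref{eq:arrow} has the same characteristic polynomial as the symmetric arrowhead matrix with the same diagonal and with border entries $(|\chi|\widetilde Q_{jj}a_j)^{1/2}$. All diagonal entries are at least $1$. Since $|\chi|\le\kappa/(32d)$ and $\widetilde Q_{jj}a_j\le8/\kappa$, the border has norm at most $1/2$. This gives the lower bound.

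For the upper bound, let
\[
\Delta_j=2k\big(2-\tfrac\alpha2\widetilde Q_{jj}\big)=e_0+\alpha a_j,\qquad e_0=4k-2\kappa\alpha\ge-4\kappa .
\]
From $a_j\ge\alpha-4(d-1)$ we get $\Delta_j\ge4k-\alpha(8d-2-\alpha)\ge8d-5$. Put $\beta=(2\kappa-\alpha)(\alpha-\kappa)\ge0$. The Schur complement of the leading block in $2I$ minus the arrowhead matrix is
\begin{equation}\label{eq:schur}
\frac{k}{2d\kappa}\Big(1-2\beta\sum_j\frac{a_j}{\alpha\Delta_j}\Big),
\end{equation}
and it suffices to show that this is nonnegative.

Let $\bar\Delta=e_0+\alpha^2/d$ be the mean of the $\Delta_j$, and let $z=\kappa(4d-\alpha)^2/(d\bar\Delta)$. Direct expansion gives $2\beta=\bar\Delta(1-z)$ and
\[
\sum_j\frac{a_j}{\alpha\Delta_j}
=\frac1{\bar\Delta}-\frac{e_0}{\bar\Delta^2}\sum_j\frac{(a_j-\alpha/d)^2}{\Delta_j}
\le\frac{1+z}{\bar\Delta}.
\]
The inequality uses $\sum_j(a_j-\alpha/d)^2\le\frac{d-1}d(4d-\alpha)^2$, which holds because $a_j\le4$, and $4(d-1)\le8d-5$. So the bracket in \eqref{eq:schur} is at least $z^2$. It vanishes when $\alpha=4d$.
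\end{proof}

\begin{lemma}\label{lem:small}
Let $0<\alpha<\kappa$, and let $\lambda$ be an eigenvalue of $\widetilde T$. Then
\begin{equation}\label{eq:quad}
(\lambda-\xi)(\lambda-\tau)+\chi\eta=0
\end{equation}
for some $\xi$ and $\eta$ with
\[
\frac{\alpha(2\kappa-\alpha)}{2k}\le\xi\le\frac\alpha{\kappa-2},\qquad
0\le\eta\le\min\{2\xi,\ g^T\widetilde Qg\}.
\]
If $\lambda$ is real, it lies between $\xi$ and $\tau$. If it is not real and $\epsilon:=\frac{\omega\kappa}{2d}-1\ge0$, then
\begin{equation}\label{eq:complex}
|1-\omega\lambda|^2\le\max\big\{1-\omega\tau+\tfrac12\omega\epsilon\eta,\ \omega\epsilon\xi\big\}.
\end{equation}
\end{lemma}
\begin{proof}
We use a familiar reduction for saddle-point matrices; cf.\ \cite{BenziS}. An eigenvector $(y,p)$ of \eqref{eq:arrow} has $y\ne0$, and we normalize it by $y^*\widetilde Q^{-1}y=1$. Multiply the first block equation by $(\lambda-\tau)y^*\widetilde Q^{-1}$ and eliminate $p$ with the second. This gives \eqref{eq:quad} with $\xi=\alpha|y|^2/2$ and $\eta=|g^Ty|^2$. The bounds on $\xi$ follow from $0\le a_j\le\alpha$, and those on $\eta$ from the Cauchy--Schwarz inequality.

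Since $\chi\eta\ge0$, real roots lie between $\xi$ and $\tau$. Nonreal roots satisfy
\begin{equation}\label{eq:modulus}
|1-\omega\lambda|^2=(1-\omega\xi)(1-\omega\tau)+\omega^2\chi\eta
=1-\omega\tau+\tfrac12\omega\epsilon\eta-\omega(1-\omega\tau)\big(\xi-\tfrac\eta2\big).
\end{equation}
If $\omega\tau\le1$, the last term can be dropped. Otherwise $0<\omega\tau-1<\epsilon$, and the right-hand side is at most $\omega\epsilon\xi$.
\end{proof}

\subsection{Optimal smoothing factors in 2D and 3D}

\begin{theorem}\label{thm:lfa}
For additive Vanka relaxation with natural weights, $\mu_{\rm opt}=69/100$ in 2D and $\mu_{\rm opt}=295/378$ in 3D. The only minimizers are $\omega_{\rm opt}=169/200$ and $\omega_{\rm opt}=673/756$, respectively.
\end{theorem}
\begin{proof}
At $\theta=(\frac\pi2,0,\dots,0)$ the variables $(y_1,p)$ decouple. Their eigenvalues solve \eqref{eq:quad} with $\alpha=2$ and $\eta=2\xi=(4\kappa-4)/k$. They form a nonreal pair whose sum $s_1$ and product $s_2$ are
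\[
(s_1,s_2)=\big(\tfrac{71}{60},\tfrac23\big)\ \text{ in 2D},\qquad
(s_1,s_2)=\big(\tfrac{167}{210},\tfrac25\big)\ \text{ in 3D}.
\]
Together with the eigenvalue $2$ of Lemma~\ref{lem:large}, this gives
\[
\mu(\omega)^2\ge\max\{(2\omega-1)^2,\ 1-s_1\omega+s_2\omega^2\}.
\]
The two functions agree at $\omega_{\rm opt}=(4-s_1)/(4-s_2)$. The first is strictly increasing to the right of this point. The second is strictly decreasing to its left, because $\omega_{\rm opt}<s_1/(2s_2)$. It remains to show that, for $\omega=\omega_{\rm opt}$, every high-frequency eigenvalue satisfies $|1-\omega\lambda|\le2\omega-1$.

A high frequency has $\max_ja_j\ge2$, so $\alpha\ge2$. For real $\lambda$ we need $\lambda\in[\frac{62}{169},2]$ in 2D and $\lambda\in[\frac{166}{673},2]$ in 3D. If $\alpha\ge\kappa$, this follows from Lemma~\ref{lem:large}. If $2\le\alpha<\kappa$, it follows from Lemma~\ref{lem:small}, since $\xi$ and $\tau$ then lie in $[\frac8{15},\frac53]$ in 2D and in $[\frac{12}{35},\frac75]$ in 3D.

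For nonreal $\lambda$ we use \eqref{eq:complex}, with $\epsilon=9/160$ in 2D and $\epsilon=25/648$ in 3D. The second entry of the maximum is below $0.1$. Since $\eta\le(2\kappa\alpha-4)/k$, the first is at most
\[
F(\alpha)=1-\omega\tau(\alpha)+\omega\epsilon(\kappa\alpha-2)/k .
\]
On $[2,\kappa]$ we have $\tau'\ge1/(4d)>\epsilon/(\kappa-2)$, so $F$ is decreasing. By \eqref{eq:modulus}, $F(2)=1-s_1\omega+s_2\omega^2=(2\omega-1)^2$.
\end{proof}

\section{Multigrid convergence with no-slip walls}\label{sec:mg}

We follow Hackbusch's division of the analysis into a smoothing property and an approximation property \cite{Hackbusch}.

\subsection{Smoothing property}

Let $n\ge4$. The energy splits as
\[
|v|_A^2=\sum_{\rm lines}|\partial^Tv|^2+a_{\rm t}(v),\qquad
a_{\rm t}(v)=\sum_{f\sim f'}(v_f-v_{f'})^2+2\sum_ft_fv_f^2,
\]
where $f\sim f'$ runs over pairs of adjacent faces in a common plane. We have
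\begin{equation}\label{eq:Afacts}
a_{\rm t}(v)\le4(d-1)|v|^2,\qquad A\le4dI\le\tfrac{12}7\Lambda^{-1},\qquad
|v|_A^2\ge|G^Tv|^2+2\sum_ft_fv_f^2 .
\end{equation}
In the last inequality, summation by parts shows that the difference of the two sides is the sum of the squared discrete curls over interior vertices (interior edges in 3D).

A cell that touches $m$ walls has $m$ \emph{single} faces, which lie opposite to those walls and have $t_f=m-1$. Its other $2(d-m)$ faces are \emph{paired} and have $t_f=m$. Writing $\delta=2d+m-1$, we have
\begin{equation}\label{eq:Drho}
D_i=\frac m\delta+\frac{2(d-m)}{\delta+2},\qquad\text{and we set}\qquad
\rho_i=\frac{6(\delta-1)}{(\delta+1)(2\delta-1)}
\end{equation}
if $m\ge1$, and $\rho_i=0$ if $m=0$. For a velocity $v$, let $U_i$ be the contribution of the single faces to $(G^Tv)_i$. The following lemma controls the wall term $B$ of \eqref{eq:B}.

\begin{lemma}\label{lem:wall}
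For a pressure vector $q$, let $\ell=Q^{-1}Bq$ and $N^2=\sum_{\rm lines}|q^{\rm e}|^2/(\delta\kappa^2)$. Then, for every $v$,
\[
2|\ell|_\Lambda^2\le|\ell|_Q^2\le\tfrac12N^2\le\tfrac1{50}|q|_D^2,\qquad
\Big|6(v,\ell)-\sum_i\rho_iq_iU_i\Big|\le|v|_AN .
\]
\end{lemma}
\begin{proof}
On a line, each of the first two cells contributes at least $y_1^2/\delta$ to $|y|_Q^2$, and the same holds at the other end. As $Bq$ is supported on the two end faces, $|\ell|_Q^2=|Bq|_{Q^{-1}}^2\le\frac\delta2|Bq|^2$ on that line. Summing gives $|\ell|_Q^2\le N^2/2$. The rest of the first chain follows from \eqref{eq:B}, \eqref{eq:Drho} and $\kappa\ge5$.

By \eqref{eq:line}, on each line $\ell=\partial\sigma$, where
\[
(2\kappa I-\Theta\partial^T\partial)\sigma=\frac{\delta-1}\delta\,q^{\rm e}.
\]
The vector $\sigma^0=\frac{\delta-1}{\kappa(2\delta-1)}q^{\rm e}$ satisfies this equation except in cells $2$ and $n-1$, and its residual has norm $|\sigma^0|$. The matrix $\Theta\partial^T\partial$ is self-adjoint in the $\Theta^{-1}$ inner product, and its spectrum lies in $[0,4]$. Therefore
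\[
|\sigma-\sigma^0|^2\le\frac\kappa\delta\,\frac{|\sigma^0|^2}{(2\delta-2)^2}
=\frac{\kappa}{4(2\delta-1)^2}\,\frac{|q^{\rm e}|^2}{\delta\kappa^2}
\le\frac1{36}\,\frac{|q^{\rm e}|^2}{\delta\kappa^2}.
\]
Finally, $(v,\ell)=\sum_{\rm lines}(\partial^Tv,\sigma)$ and $6\sum_{\rm lines}(\partial^Tv,\sigma^0)=\sum_i\rho_iq_iU_i$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:smooth}
Consider the MAC scheme on a uniform grid of the square or cube, with no-slip walls and $n\ge4$. For natural weights, $0<\omega\le2/3$ and all $\nu\ge1$,
\[
\|S^\nu\|\lesssim1,\qquad \|KS^\nu\|\lesssim(\omega\nu)^{-1/2}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a Lyapunov function.} For $x=(u,p)$ define
\begin{equation}\label{eq:L}
L(x)=2\big|u+\tfrac12\Lambda Gp-Bp\big|_{Q^{-1}}^2+|p|_D^2-3|Bp|_{Q^{-1}}^2,
\end{equation}
and let $L(\cdot,\cdot)$ be the associated bilinear form. By Lemma~\ref{lem:wall}, the last term is at most $\frac3{50}|p|_D^2$ in size. Hence $|x|^2\lesssim L(x)\lesssim|x|^2$. Put
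\[
r=Au+Gp,\qquad q=D^{-1}(C^Tr-G^Tu),\qquad \ell=Q^{-1}Bq .
\]
By \eqref{eq:M}, $Tx=(\frac12(Qr-Cq),q)$. For this vector, the expression inside the first norm in \eqref{eq:L} equals $\frac12Q(r-3\ell)$. Consequently
\begin{align}
2L(x,Tx)&=2|u|_A^2+3(\Lambda Gp,r)-6\big(u+\tfrac12\Lambda Gp,\ell\big),\label{eq:first}\\
L(Tx)&=\tfrac12|r|_Q^2+|q|_D^2-3(Qr,\ell)+\tfrac32|\ell|_Q^2 .\label{eq:second}
\end{align}
The terms with $Bp$ in \eqref{eq:L} were chosen so that $p$ enters \eqref{eq:first} only through $Gp$. We claim that
\begin{equation}\label{eq:claim}
\mathcal D:=2L(x,Tx)-\tfrac23L(Tx)\gtrsim|r|^2+|q|^2 .
\end{equation}

\emph{Step 2: removal of the nonlocal terms.} Let
\[
z=\Lambda r,\qquad v=u-\tfrac34z,\qquad X=|v|_A,\qquad Z=|z|_{\Lambda^{-1}}.
\]
Substituting $\Lambda Gp=z-\Lambda Au$ into \eqref{eq:first} and using \eqref{eq:second}, we find
\[
\mathcal D=2X^2+3Z^2-\tfrac98|z|_A^2-\tfrac13|r|_Q^2-\tfrac23|q|_D^2
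-6(v,\ell)+3(Av,\Lambda\ell)-6(Yz,\ell)-|\ell|_Q^2,
\]
where $Y=\frac54I-\frac38\Lambda A-\frac13Q\Lambda^{-1}$. This matrix is self-adjoint in the $\Lambda^{-1}$ inner product. By \eqref{eq:B} and \eqref{eq:Afacts}, its spectrum lies in $[\frac54-\frac9{14}-\frac{10}9,\frac7{12}]\subset[-\frac7{12},\frac7{12}]$. Since $|\ell|_\Lambda\le N/2$,
\[
3|(Av,\Lambda\ell)|\le2XN,\qquad 6|(Yz,\ell)|\le\tfrac74ZN .
\]
Replacing $6(v,\ell)$ by $\sum_i\rho_iq_iU_i$ costs a further $XN$, by Lemma~\ref{lem:wall}. Now use
\[
3XN\le\tfrac13X^2+\tfrac{27}4N^2,\qquad
\tfrac74ZN\le\tfrac{49}{304}Z^2+\tfrac{19}4N^2,\qquad |\ell|_Q^2\le\tfrac12N^2 .
\]
We obtain $\mathcal D\ge\frac5{912}Z^2+\mathcal D_1$, where
\[
\mathcal D_1=\tfrac53X^2+\Big[\tfrac{17}6Z^2-\tfrac98|z|_A^2-\tfrac13|r|_Q^2\Big]
-\tfrac23|q|_D^2-12N^2-\sum_i\rho_iq_iU_i .
\]

\emph{Step 3: reduction to one cell.} In the bracket, bound $a_{\rm t}(z)$ by \eqref{eq:Afacts}, and divide each term indexed by a face equally between its two cells. What remains of $\frac98|z|_A^2+\frac13|r|_Q^2$ is a sum over the blocks of the matrices $A_i$, each with the matrix
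\[
\tfrac98bb^T+\tfrac{\kappa^2}3\big((\delta-1)I+bb^T\big)^{-1}.
\]
For a pair of faces its eigenvalues are $\frac94+\frac\kappa3$ and the smaller number $\frac{\kappa^2}{3(\kappa-2)}$. For a single face it equals $\frac98+\frac{\kappa^2}{3\delta}$. So the bracket is at least $\sum_i\sum_{f\in i}\vartheta_{i,f}z_f^2$, with the positive coefficients
\[
\vartheta_{i,f}=\frac{13\kappa_f}{12}-\frac{9d}4+
\begin{cases}0,&f\text{ paired in cell }i,\\[2pt]
\dfrac98-\dfrac{\kappa_f}{3\delta_f},&f\text{ single in cell }i.\end{cases}
\]

Let $s=G^Tv$. By the definition of $q$ and by \eqref{eq:line},
\[
D_iq_i+s_i=\sum_{f\in i}\pm c_{i,f}z_f,
\]
where $c_{i,f}=\frac14$ for paired faces and $c_{i,f}=\frac14+\frac1{\delta_f}$ for single faces. Hence
\[
\sum_{f\in i}\vartheta_{i,f}z_f^2\ge\frac{(D_iq_i+s_i)^2}{\varphi_i},\qquad
\varphi_i=\sum_{f\in i}\frac{c_{i,f}^2}{\vartheta_{i,f}} .
\]

By \eqref{eq:Afacts}, $X^2\ge\sum_i\big(s_i^2+\sum_{f\in i}t_fv_f^2\big)$. For cells at a wall there are two cases.
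\begin{itemize}
\item {\bf Case 1:} $m=d$. Then $U_i=s_i$ and $\sum_{f\in i}t_fv_f^2\ge\frac{d-1}ds_i^2$.
\item {\bf Case 2:} $0<m<d$. Then $\sum_{f\in i}t_fv_f^2\ge\frac m{2(d-m)}(s_i-U_i)^2$. Minimizing over $s_i-U_i$ gives
\[
\tfrac53\sum_{f\in i}t_fv_f^2-\rho_iq_iU_i\ge-\rho_iq_is_i-\frac{3(d-m)}{10m}\rho_i^2q_i^2 .
\]
\end{itemize}
Altogether,
\begin{equation}\label{eq:binary}
\mathcal D_1\ge\sum_i\Big[e_is_i^2+\frac{(D_iq_i+s_i)^2}{\varphi_i}-\rho_iq_is_i-\psi_iq_i^2\Big].
\end{equation}
Here $e_i=\frac53$ if $m<d$ and $e_i=\frac{5(2d-1)}{3d}$ if $m=d$, while
\[
\psi_i=\frac23D_i+\frac{12m}{\delta(\delta+1)^2}+\frac{3(d-m)}{10m}\rho_i^2,\qquad \delta=2d+m-1,
\]
with the last term omitted if $m=0$. The quadratic form in \eqref{eq:binary} is positive definite in $(s_i,q_i)$ exactly when
\begin{equation}\label{eq:test}
e_iD_i^2+\rho_iD_i>\psi_i(1+e_i\varphi_i)+\tfrac14\rho_i^2\varphi_i .
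\end{equation}
Table~\ref{tab:cells} verifies this for all seven types of cell, and \eqref{eq:claim} follows.

\begin{table}[H]
\caption{Verification of \eqref{eq:test}}\label{tab:cells}
\medskip\centering
\begin{tabular}{ccccccccc}\hline
$d$&$m$&$D_i$&$\rho_i$&$e_i$&$\varphi_i\le$&$\psi_i\le$&left side $\ge$&right side $\le$\\ \hline
2&0&4/5&0&5/3&0.273&0.534&1.06&0.78\\
2&1&7/12&18/35&5/3&0.217&0.589&0.86&0.82\\
2&2&2/5&4/9&5/2&0.149&0.400&0.57&0.56\\ \hline
3&0&6/7&0&5/3&0.450&0.572&1.22&1.01\\
3&1&2/3&30/77&5/3&0.242&0.577&1.00&0.82\\
3&2&32/63&9/26&5/3&0.158&0.411&0.60&0.53\\
3&3&3/8&14/45&25/9&0.113&0.306&0.50&0.41\\ \hline
\end{tabular}
\end{table}

\emph{Step 4: conclusion.} For $0<\omega\le2/3$, \eqref{eq:claim} gives
\begin{equation}\label{eq:decay}
L(x)-L(Sx)=\omega\big(2L(x,Tx)-\omega L(Tx)\big)\gtrsim\omega L(Tx).
\end{equation}
In particular $\|S^\nu\|\lesssim1$. The rest is a standard argument for averaged contractions; compare \cite{Reusken}. Since $S$ commutes with $T$, the sequence $L(TS^jx)$ is nonincreasing. Summing \eqref{eq:decay} along the iterates yields $\omega\nu L(TS^\nu x)\lesssim L(x)$. Finally, $K=M^{-1}T$, and $\|M^{-1}\|\lesssim1$ by \eqref{eq:Minv}.
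\end{proof}

\begin{remark}\label{rem:periodic}
Without walls, the smoothing property holds exactly for $0<\omega<1$. The eigenvalue $2$ excludes $\omega\ge1$. For the converse, apply Lemmas~\ref{lem:large} and~\ref{lem:small} with $\omega=1$, noting that $\tau\ge\alpha/(2d)$ when $\alpha<\kappa$. They give $|1-\lambda|\le1$ and $\lambda\ne0$ whenever $\alpha>0$. By compactness, for fixed $0<\omega<1$ the powers of the symbol of $S$ decay geometrically, uniformly on $\alpha\ge1$. For $\alpha\le1$, formulas \eqref{eq:first} and \eqref{eq:second} with $B=0$ give
\[
2L(x,Tx)-L(Tx)\ge2\alpha|v|^2+\big(\tfrac43\kappa-\tfrac98\alpha\big)|z|^2-\tfrac54\alpha\big(|v|+\tfrac14|z|\big)^2\ge0,
\]
so Step 4 applies, with constants depending on $\omega$.
\end{remark}

\subsection{Approximation property and the W-cycle}

Let $n$ be a power of two. The coarse operator $K_H$ is the MAC matrix \eqref{eq:K} for $H=2h$, and the problem with $n=2$ is solved exactly. The interpolation $P$ is bilinear (trilinear in 3D) on each velocity component, with odd reflection at the walls. It is piecewise constant on the pressure, with a factor $1/2$ that accounts for our scaling. The restriction is $R=2^{2-d}P^T$.

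From now on pressures on $\Omega$ are taken modulo constants, with the quotient norm, and continuity residuals have zero sum. This is legitimate because $S(0,\one)=(0,\one)$. Put
\[
\en{x}^2=|u|_A^2+|p|^2,\qquad [x]=|Au|+|Gp|\lesssim\en{x}.
\]
We use two published facts.
\begin{itemize}
\item The MAC scheme is uniformly inf-sup stable \cite{Nicolaides,GHL}, so that $\en{x}\lesssim\sup_{x'}(Kx,x')/\en{x'}$.
\item On a square or cube, the solution of \eqref{eq:stokes} with $f\in L^2$ satisfies $\|u\|_{H^2}+|p|_{H^1}\lesssim\|f\|_{L^2}$ \cite{KO,Dauge}.
\end{itemize}
The next lemma follows from them by standard arguments, which we include for completeness.

\begin{lemma}\label{lem:approx}
$\|K^{-1}-PK_H^{-1}R\|\lesssim1$.
\end{lemma}
\begin{proof}
\emph{Regularity.} We first show that
\begin{equation}\label{eq:reg}
[x]\lesssim|Kx| .
\end{equation}
If the momentum part of $Kx$ vanishes, this follows from stability. By linearity we may therefore assume that the continuity part vanishes. For this step we return to unscaled variables and write $(u_h,p_h)$ for $x$.

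Extend the load $f$ as a piecewise constant function on the staggered control volumes, and by zero elsewhere. Let $(\hat u,\hat p)$ solve \eqref{eq:stokes} with this load. Let $\bar u$ consist of the face averages of the normal component of $\hat u$, and $\bar p$ of the cell averages of $\hat p$. Then $\bar u$ is discretely divergence-free.

Integration of \eqref{eq:stokes} over the control volumes shows that the momentum residual of $(\bar u,\bar p)$ is a discrete divergence of flux errors. Each flux error is the mean of an entry of $\nabla\hat u-\hat pI$ over a side of a control volume, minus its difference approximation. At a wall, we regard the boundary value $0$ as the mean of $\hat u$ there. The flux error is then a local bounded functional on $H^2\times H^1$ that vanishes for affine $\hat u$ and constant $\hat p$. By the Bramble--Hilbert lemma, the flux errors have discrete $L^2$ norm $\lesssim h\|f\|_{L^2}$. Stability gives $\|p_h-\bar p\|_{L^2}\lesssim h\|f\|_{L^2}$, and hence $\|\nabla_hp_h\|_{L^2}\lesssim\|f\|_{L^2}$. The momentum equation gives the same bound for $\Delta_hu_h$, which proves \eqref{eq:reg}.

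\emph{Consistency.} Products of sines diagonalize $A$ on both grids. In each direction, $P$ maps the coarse mode of frequency $2\theta$ to the fine modes $\theta$ and $\pi-\theta$. The amplitudes are $\cos^j(\theta/2)$ and $\pm\sin^j(\theta/2)$, with $j=2$ in the normal direction and $j=3$ in tangential directions. It follows that $P$ is bounded above and below in $|\cdot|$ and is bounded in $\en{\cdot}$. It also follows that the velocity block of $K_H-RKP$ is diagonal in this basis, with entries $O(|\theta|^4)$.

On the $j$th velocity component, the gradient block of $RKP$ is $\prod_{l\ne j}(I-\frac18A_{H,l})G_H$, where $A_{H,l}$ is the part of $A_H$ acting in direction $l$. Therefore
\begin{equation}\label{eq:cons}
|((K_H-RKP)y,y')|\lesssim[y]\,[y'] .
\end{equation}

\emph{Energy estimate.} Let $x=K^{-1}F$ and $y=K_H^{-1}RF$. Define a coarse vector $y^0$ from $x$ by keeping the coarse sine modes of the velocity and averaging the pressure over coarse cells. The amplitudes above give $\en{x-Py^0}+[y^0]\lesssim[x]$. Moreover,
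\[
K_H(y-y^0)=RK(x-Py^0)-(K_H-RKP)y^0 .
\]
Stability, \eqref{eq:cons} and \eqref{eq:reg} now give $\en{x-Py}\lesssim[x]\lesssim|F|$.

\emph{Duality.} For a second load $F'$, with solutions $x'$ and $y'$,
\[
(x-Py,F')=\big(K(x-Py),x'-Py'\big)+2^{d-2}\big((K_H-RKP)y,y'\big).
\]
The first term is $\lesssim|F||F'|$ in size by the energy estimate. So is the second, by \eqref{eq:cons} and by \eqref{eq:reg} on the coarse grid.
\end{proof}

\begin{theorem}\label{thm:W}
Let $E_h$ be the error operator of the W-cycle on the uniform grids above, with $\nu$ pre-smoothing steps of additive Vanka relaxation, natural weights and $0<\omega\le2/3$. There are constants $c_0$ and $c_1$, depending only on $d$, such that on every level
\[
\|E_h\|\le\frac{c_1}{\sqrt{\omega\nu}}<1\qquad\text{whenever }\omega\nu\ge c_0 .
\]
\end{theorem}
\begin{proof}
The error operator satisfies
\[
E_h=(K^{-1}-PK_H^{-1}R)KS^\nu+PE_H^2K_H^{-1}RKS^\nu .
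\]
By Lemma~\ref{lem:approx}, $PK_H^{-1}RK$ is uniformly bounded. So is $K_H^{-1}RK$, because $P$ is bounded below. Theorem~\ref{thm:smooth} then gives $\|E_h\|\le c'(\omega\nu)^{-1/2}+c''\|E_H\|^2$. If $4c'c''\le\sqrt{\omega\nu}$, induction from the coarsest level yields $\|E_h\|\le2c'(\omega\nu)^{-1/2}$.
\end{proof}

\section{Instability on nearly uniform grids}\label{sec:unstable}

We call a tensor-product grid \emph{$\varepsilon$-uniform} if, after rescaling, all its cell widths lie in $(1-\varepsilon,1+\varepsilon)$. On the rescaled grid, $K$ is the usual finite volume MAC matrix. The momentum equation is integrated over the staggered control volumes with two-point fluxes, and the continuity equation is integrated over the cells. If all widths equal $1$, this is \eqref{eq:K}.

By a \emph{pre-smoothing cycle} we mean $\nu$ relaxation steps followed by any linear correction from the range of $P$. Here each coarse cell consists of $2^d$ fine cells. The interpolation $P$ is piecewise constant on the pressure, and it is linear in the normal direction on each velocity component. The W-cycle of Theorem~\ref{thm:W} is an example.

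\begin{theorem}\label{thm:unstable}
Let $d\in\{2,3\}$, $0<\varepsilon<1$ and $w>0$. There are constants $c,\gamma>0$ and a sequence of $\varepsilon$-uniform grids on $\Omega$, with meshsize $h\to0$, such that for all $\omega>0$ and $\nu\ge1$,
\[
\liminf_{h\to0}\|KS^\nu\|\ge c(1+\gamma\omega)^\nu,\qquad
\liminf_{h\to0}\|E_h\|\ge c(1+\gamma\omega)^\nu .
\]
Here $E_h$ is the error operator of any pre-smoothing cycle.
\end{theorem}

The idea is that the relaxation carries smooth compressive errors like sound waves. A periodic pattern of widths without mirror symmetry adds a drift to these waves, because $C\one\ne0$. We alternate long layers with opposite drifts and show that they amplify a wave.

\begin{proof}
\emph{Step 1: reduction to one dimension.} Consider an infinite grid with widths $h_i$, $i\in\mathbb Z$, in the first direction and a constant width $k$ in the others. Face $i$ separates cells $i$ and $i+1$. Restrict attention to fields that depend only on $i$ and have only a first velocity component. After division by $k^{d-1}$,
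\begin{equation}\label{eq:K1}
K(u,p)=\big(\partial(p+\mathcal H^{-1}\partial^Tu),\ \partial^Tu\big),\qquad
(\partial p)_i=p_{i+1}-p_i,\quad \mathcal H=\diag(h_i).
\end{equation}
The block of $A_i$ in the first direction is
\begin{equation}\label{eq:block}
\hat A_i=\begin{pmatrix}\delta_{i-1}&-1/h_i\\-1/h_i&\delta_i\end{pmatrix},\qquad
\delta_i=\frac1{h_i}+\frac1{h_{i+1}}+(d-1)\frac{h_i+h_{i+1}}{k^2}.
\end{equation}
The transverse momentum residuals vanish, and the two corrections of each transverse velocity cancel. So these fields are invariant under $T$. Formula \eqref{eq:Minv} holds for them, with $Q$ and $C$ assembled from $\hat A_i$ and $b=(1,-1)^T$, and with $D_i=b^T\hat A_i^{-1}b+D_i^\perp$. The transverse part $D_i^\perp>0$ depends only on the neighboring widths.

The Cauchy--Schwarz inequality gives $(Cp,y)^2\le|y|_Q^2\sum_ip_i^2\,b^T\hat A_i^{-1}b$. Hence
\[
D-C^TQ^{-1}C\ge D^\perp>0 .
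\]

\emph{Step 2: a pattern with nonzero drift.} Suppose that the widths repeat the pattern $(h_1,h_2,h_3)$, and let $\langle\cdot\rangle$ denote the mean over one period. Define
\[
m_u=\frac{\langle Q^{-1}\one\rangle}w>0,\qquad
m_p=\big\langle(D-C^TQ^{-1}C)\one\big\rangle>0,\qquad
\beta=\langle Q^{-1}C\one\rangle=\langle C^TQ^{-1}\one\rangle .
\]
Reflection changes the sign of $C$. Thus the pattern $(h_3,h_2,h_1)$ has the same $m_u$ and $m_p$, and it has drift $-\beta$.

The drift is a rational function of $(h_1,h_2,h_3,k)$, regular on the positive orthant. As $k\to0$, \eqref{eq:block} gives $Q^{-1}=\diag(\delta_i/2)+O(1)$ and
\[
(C\one)_i=\frac1{\delta_i}\Big(\frac1{h_i\delta_{i-1}}-\frac1{h_{i+1}\delta_{i+1}}\Big)+O(k^6).
\]
Therefore
\[
\beta=\frac{k^2}{6(d-1)}\sum_{i=1}^3\frac{1/h_{i+1}-1/h_i}{h_i+h_{i+1}}+O(k^4).
\]
For $(h_1,h_2,h_3)=(1,2,3)$ the sum is $-1/30$. So $\beta$ is not identically zero, and it is nonzero on an open dense set. We fix rational $h_1,h_2,h_3,k\in(1-\varepsilon,1+\varepsilon)$ with $\beta\ne0$.

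\emph{Step 3: alternating layers.} Let $J$ be a multiple of $3$. Take $J$ cells with the pattern $(h_1,h_2,h_3)$, then $J$ cells with the reflected pattern, and repeat. Consider sequences that change sign under a shift by $2J$ cells. We identify them with step functions of step $1/J$ in $L^2(0,2)^2$, and extend operators by zero on the orthogonal complement. Put
\[
\mathcal K_J=(JK)^{-1},\qquad \mathcal N_J=M^{-1}.
\]

On such sequences, $(\partial^{-1}F)_i=\frac12\big(\sum_{1\le j<i}F_j-\sum_{i\le j\le2J}F_j\big)$. So $(J\partial)^{-1}$ converges in norm to the compact operator $\mathcal I$ with kernel $\frac12\operatorname{sign}(t-t')$, which is antiperiodic integration. By \eqref{eq:K1},
\[
\mathcal K_J=\frac1J\begin{pmatrix}0&\partial^{-T}\\ \partial^{-1}&-\mathcal H^{-1}\end{pmatrix}
\longrightarrow\mathcal K=\begin{pmatrix}0&-\mathcal I\\ \mathcal I&0\end{pmatrix}\quad\text{in norm}.
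\]

The operators $\mathcal N_J$ are uniformly bounded, and they converge weakly to multiplication by
\[
\mathcal N=\begin{pmatrix}m_u&\pm\beta\\ \pm\beta/w&-m_p\end{pmatrix},
\]
with the upper sign on $(0,1)$ and the lower sign on $(1,2)$. To see this, note that the spectrum of $Q$ lies in a fixed positive interval. So $Q^{-1}$ can be approximated by polynomials in $Q$, uniformly in $J$. After this replacement, $\mathcal N_J$ is banded, and its rows are $3$-periodic in each layer apart from a bounded number near the junctions. When it is tested on smooth functions, only the means of its row sums survive in the limit. These means tend to the entries of $\mathcal N$ as the polynomial approximation improves.

Let $f_1(t)=|t|^{1/2}$ and $f_2(t)=\operatorname{sign}(t)|t|^{1/2}$. As $\mathcal K_J$ is self-adjoint, $f_j(\mathcal K_J)\to f_j(\mathcal K)$ in norm, and the limits are compact. Hence
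\[
f_2(\mathcal K_J)\mathcal N_Jf_1(\mathcal K_J)\longrightarrow f_2(\mathcal K)\mathcal Nf_1(\mathcal K)\quad\text{in norm}.
\]
These operators have the same nonzero eigenvalues as $\mathcal K_J\mathcal N_J=(JT)^{-1}$ and $\mathcal K\mathcal N$, respectively. Nonzero eigenvalues of a compact operator are isolated and persist under small perturbations. Thus, if $x=\zeta\mathcal K\mathcal Nx$ has a nonzero solution, then $T$ has eigenvalues $\lambda_J$ with $J\lambda_J\to\zeta$.

\emph{Step 4: the limit problem is unstable.} The equation $x=\zeta\mathcal K\mathcal Nx$ is the antiperiodic problem on $(0,2)$ for
\begin{equation}\label{eq:ode}
\begin{pmatrix}p\\u\end{pmatrix}'=\zeta
\begin{pmatrix}\pm\beta&m_u\\ m_p&\mp\beta/w\end{pmatrix}
\begin{pmatrix}p\\u\end{pmatrix}.
\end{equation}
The traces in the two layers cancel. So the monodromy matrix is $e^{\zeta Y_-}e^{\zeta Y_+}$, where
\[
Y_\pm=\begin{pmatrix}\pm\hat\beta&m_u\\ m_p&\mp\hat\beta\end{pmatrix},\qquad
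\hat\beta=\frac\beta2\Big(1+\frac1w\Big)\ne0 .
\]
We have $Y_\pm^2=a^2I$ with $a=(\hat\beta^2+m_um_p)^{1/2}$. The monodromy matrix therefore has determinant $1$ and trace
\[
2+\frac{4m_um_p}{a^2}\sinh^2(a\zeta).
\]
It has the eigenvalue $-1$ exactly when $\sinh^2(a\zeta)=-a^2/(m_um_p)$. With $\iota^2=-1$, one solution is
\[
a\zeta=-\operatorname{arsinh}\frac{|\hat\beta|}{\sqrt{m_um_p}}+\frac{\iota\pi}2 .
\]
Its real part is negative. So $\operatorname{Re}\lambda_J<0$ for all large $J$.

\emph{Step 5: the coarse grid cannot remove the mode.} For any field $x$, let $\Phi x$ consist of the values of $\partial(p+\mathcal H^{-1}\partial^Tu_1)$ along all lines in the first direction, on the faces with odd index. These faces are interior to coarse cells. The operator $\Phi$ is local and bounded, and $\Phi P=0$.

Let $x_J$ be an eigenvector for $\lambda_J$, normalized in $L^2(0,2)^2$. Since $x_J=J\lambda_J\mathcal K_J\mathcal N_Jx_J$, a subsequence converges strongly to a nonzero antiperiodic solution $(u,p)$ of \eqref{eq:ode}. Suppose that $\Phi x_J=0$ for infinitely many $J$ in this subsequence. By \eqref{eq:K1}, the first component of $\mathcal N_Jx_J=\lambda_J^{-1}Kx_J$ then vanishes on the odd faces. Odd indices are equidistributed modulo $3$, so the averaging argument of Step 3 gives $m_uu\pm\beta p=0$. Now \eqref{eq:ode} gives $p'=0$, so $p=0$ and $u=0$, a contradiction.

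We may therefore fix $J$ and a periodic field $x$ on the infinite grid with
\[
Tx=\lambda x,\qquad \gamma:=-\operatorname{Re}\lambda>0,\qquad \Phi x\ne0 .
\]
In particular $Kx\neq0$.

\emph{Step 6: walls.} The widths are rational. Hence there are arbitrarily large squares (cubes) made of whole periods, with an even number of cells in each direction. Rescaled to $\Omega$, they form the required sequence of grids. Restrict $x$ to such a box. At more than a fixed multiple of $\nu$ cells from the walls,
\[
KS^\nu x=(1-\omega\lambda)^\nu Kx,\qquad
\Phi E_hx=\Phi S^\nu x=(1-\omega\lambda)^\nu\Phi x .
\]
For fixed $\nu$, the proportion of such cells tends to $1$. Since $|1-\omega\lambda|\ge1+\gamma\omega$, both bounds follow.
\end{proof}

\begin{remark}
The same mode is amplified by any sequence of positive damping parameters. So Chebyshev acceleration on a positive interval does not restore the smoothing property. On the other hand, $c$ and $\gamma$ may be very small, and the theorem concerns norms as $\nu$ grows. It does not assert that a cycle with a few smoothing steps diverges.
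\end{remark}

\begin{remark}
The instability is caused by solving the local problems exactly. If each $A_i$ is replaced by its diagonal, then $Q=2\Lambda$ and $C=\Lambda G$ on every tensor-product grid, now with $\Lambda=\diag(A)^{-1}$. Thus $B=0$. Since $A\le2\Lambda^{-1}$, formulas \eqref{eq:first} and \eqref{eq:second} give $2L(x,Tx)\ge2X^2+\frac34Z^2$ and $L(Tx)\le c_\varepsilon(X^2+Z^2)$. The diagonal variant with natural weights therefore has the smoothing property on all $\varepsilon$-uniform grids, for $\omega$ below a threshold depending on $\varepsilon$. This agrees with the theory of \cite{SZ}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Assembling the additive Vanka operator in closed form makes the coupled Stokes smoother accessible to analysis. On uniform MAC grids it yields rational optimal smoothing factors. It also yields a Lyapunov function that accommodates no-slip walls, and with it uniform W-cycle convergence for $\omega\le2/3$ and enough smoothing steps. The same formula reveals a drift on nonuniform grids, which can destroy the smoothing property however close the cell widths are to one another. Fourier analysis on the uniform grid cannot detect this effect.

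Several questions remain open. With walls, our proof does not reach the range $2/3<\omega<1$, which contains $\omega_{\rm opt}$, although Remark~\ref{rem:periodic} covers this range without walls. We have not proved convergence for V-cycles or for a small number of smoothing steps. Finally, Lemma~\ref{lem:closed} is purely algebraic, and the vector $C\one$ is easy to compute for mixed finite elements. It would be useful to know on which finite element meshes it leads to the same instability.

\end{document}
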